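# On the Generic Stochastic Stability of Deep Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Markov models (DMMs) describe stochastic dynamics through two neural networks, one for the mean and one for the variance of a Gaussian transition. Constraining both networks to be contractive has been proposed as a certificate of mean-square stability. However, a ReLU variance output can switch the noise off, and the pattern of active noise channels can then store information forever. In this paper, we ask for which parameters this happens. We show that the certificate can fail with arbitrarily small weights. We then prove that a DMM with a contractive mean and any Lipschitz variance network converges exponentially to a unique stationary law, provided that the output biases of the variance network avoid a set of Hausdorff dimension zero. The result needs no variance floor, no controllability, and no bound on the variance weights. The size of the exceptional set is optimal, because every set of dimension zero can be made exceptional. For finite ReLU networks, even the convergence of the mean can fail at uncountably many bias values.

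## 1 Introduction

Stochastic models of physical and engineered systems are often used far beyond the time horizon on which they were fitted. Their long-term statistics are meaningful only if the model settles down and forgets its initial state. Deep Markov models (Krishnan et al., 2017) are a flexible class of such models, with transitions $x_{t+1}\sim\mathcal N(f(x_t),g(x_t))$ given by a mean network $f$ and a variance network $g$.

Drgoňa et al. (2021) proposed certifying the stability of DMMs by making both networks contractive. Their variance networks use ReLU activations, and their conditions do not keep the variance away from zero. This has two consequences. A channel with zero variance emits an exact zero, which can be distinguished from a Gaussian sample without error. Moreover, a variance of size $\varepsilon$ produces a sample of size $\sqrt\varepsilon$, so the noise amplifies small signals however small the weights are. A contractive model can therefore use its own noise as a permanent memory.

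In this paper, we ask whether such a memory can survive a perturbation of the parameters. We show that it cannot, and that it suffices to perturb the output biases of the variance network. The main contributions are:

1. **A counterexample to stability by contraction:** a planar ReLU model with arbitrarily small weights has second moments that oscillate forever (Proposition 11).
2. **Generic stability of deep Markov models:** a contractive mean implies exponential convergence in every Wasserstein distance, for all output biases whose coordinates avoid a set of Hausdorff dimension zero (Theorem 8).
3. **Design without variance constraints:** one arbitrarily small random change of the biases gives stability almost surely, even if the change lowers every variance (Corollary 10).
4. **Optimality of the exceptional set:** every set of dimension zero can be exceptional, and uncountable exceptional sets occur for finite ReLU networks (Theorems 12 and 13).

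## 2 Related Work

Drgoňa et al. (2021, Theorem 3 and Corollary 5) state operator norm conditions for the mean-square stability of DMMs. Our results show that these conditions are not sufficient as stated, and that for generic biases the condition on the variance is unnecessary. Lawrence et al. (2020) obtain stability of an equilibrium by forcing the covariance to vanish together with a Lyapunov function of the mean. We allow the noise to persist.

For a contractive mean and a Lipschitz, everywhere positive definite covariance, geometric ergodicity follows from the classical drift and minorization theory (Meyn and Tweedie, 2009). Contraction on average (Diaconis and Freedman, 1999) allows degenerate noise, but needs Lipschitz random maps. The square root of a ReLU is not Lipschitz.

The closest probabilistic results concern recursions that are contractive once the innovations are given. Examples are iterated function systems with place-dependent probabilities (Barnsley et al., 1988) and observation-driven time series (Douc et al., 2013). Doukhan and Neumann (2019) couple two copies of such a model by making their innovations coincide. They assume that the innovation law is uniformly Lipschitz in total variation, which they verify in the Gaussian case from a positive lower bound on the variance. The GARCH result of Doukhan et al. (2020) also assumes such a floor. Related coupling criteria are given by Hairer et al. (2011) and Butkovsky et al. (2020). When place-dependent probabilities vanish, uniqueness can fail (Ladjimi and Peigné, 2017). We use the same coupling idea, but our innovation law is discontinuous in total variation. Most of the work lies in showing that the process stays away from the discontinuities.

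Generic results are known in deterministic dynamics. Nogueira et al. (2018) prove that almost every rotation of a piecewise $\lambda$-affine interval contraction is asymptotically periodic, and Gaivão (2022) shows that the exceptional set has dimension zero. From the latter we borrow the scheme of counting itineraries over a small parameter neighborhood and then covering the bad parameters. A DMM has a continuum of trajectories, so we replace the count by a dominating measure, built like a two-part code (Rissanen, 1978). We also adapt the entropy decrement argument of Tao (2016). The new difficulty there is that Gaussian innovations of arbitrarily small variance have no fixed entropy budget.

## 3 Methodology

This section proves the generic stability theorem. First, we define the model and collect two elementary estimates. Next, we show that for generic biases no stationary law charges a switching surface of the variance. We then turn this into a quantitative margin along trajectories. Finally, we deduce stability by coupling. The standard facts (B1)–(B5) are stated in Appendix A.

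### 3.1 Deep Markov Models with Rectified Variances

We consider a fully observed DMM with state $x_t\in\mathbb R^n$ and $m$ noise channels:

$$
x_{t+1}=f(x_t)+B\eta_{t+1},\qquad
\eta_{t+1,i}=\sqrt{(h_i(x_t)+b_i)_+}\;\xi_{t+1,i}. \tag{1}
$$

Here the $\xi_t$ are independent standard Gaussian vectors in $\mathbb R^m$, the matrix $B\in\mathbb R^{n\times m}$ is arbitrary, and $b\in\mathbb R^m$ is the output bias. The covariance is

$$
g(x)=B\operatorname{diag}\big(\operatorname{ReLU}(h(x)+b)\big)B^\top ,
$$

so $B=I$ gives the diagonal model. Our only assumption is that, for some norm, some $\lambda\in(0,1)$ and some $L>0$,

$$
\|f(x)-f(x')\|\le\lambda\|x-x'\|,\qquad |h_i(x)-h_i(x')|\le L\|x-x'\|. \tag{2}
$$

This holds if all activations are 1-Lipschitz and the weights of $f$ have induced $p$-norm below one. The weights of $h$ are unrestricted. Throughout Section 3 we translate the fixed point of $f$ to the origin.

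We write $P_b$ for the transition kernel and $\mathbb P^b_x$ for the law of the chain started at $x$. The *margin* of a state is

$$
d_b(x)=\min_i|h_i(x)+b_i|.
$$

The letters $C$ and $a$ denote positive constants that do not depend on time and may change between lines.

**Definition 1.** The model is *mean-square stable* if $\mathbb E x_t$ and $\mathbb E x_tx_t^\top$ converge for every initial state. It is *exponentially stable* if it has a unique invariant probability $\pi$, all moments of $\pi$ are finite, and for every $p\ge1$ there are $C,a>0$ with

$$
W_p\big(P_b^t(x,\cdot),\pi\big)\le C(1+\|x\|)^2e^{-at}\qquad\text{for all }x,t.
$$

Here $W_p$ is the Wasserstein distance. Exponential stability implies that all moments converge exponentially to limits independent of $x_0$. In particular, it implies mean-square stability.

**Lemma 2.** *Fix $R$ and put $\rho=(1+\lambda)/2$. Uniformly in $|b|_\infty\le R$,*

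$$
\|x_{t+1}\|\le\rho\|x_t\|+C\big(|\xi_{t+1}|+|\xi_{t+1}|^2\big). \tag{3}
$$

*Moreover:*

*(a) $\sup_t\mathbb E^b_x\|x_t\|^p\le C_p(1+\|x\|)^p$, and every invariant probability has $p$-th moment at most $C_p$.*

*(b) There is $C_1$ such that $\mathbb P^b_0\big(\sum_{s<t}\|x_s\|>C_1t\big)\le e^{-t}$.*

*(c) If $b^k\to b$, $\pi_k\to\pi$ weakly, and $\pi_kP_{b^k}-\pi_k\to0$ in total variation, then $\pi P_b=\pi$. Every $P_b$ has an invariant probability.*

*Proof.* We have $\|B\eta_{t+1}\|\le C(1+\|x_t\|^{1/2})|\xi_{t+1}|$, and Young's inequality gives (3). By iteration, $\|x_t\|$ is at most $\rho^t\|x_0\|$ plus a variable stochastically dominated by

$$
C\sum_{s\ge1}\rho^{s-1}\big(|\xi_s|+|\xi_s|^2\big),
$$

which has all moments. This proves (a), where for an invariant initial law we let $t\to\infty$. Summing (3) and applying the Chernoff bound to $\sum_{s\le t}|\xi_s|^2$ proves (b).

For bounded continuous $\varphi$, the function $(b,x)\mapsto P_b\varphi(x)$ is bounded and continuous. This gives the first claim in (c). The second follows by applying it to the time averages of $P_b^t(0,\cdot)$, which are tight by (a). ∎

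Let $p_u$ be the density of $\mathcal N(0,u_+)$ with respect to $\delta_0+\mathrm{Leb}$. Thus $p_u=\mathbf 1_{\{0\}}$ for $u\le0$, while for $u>0$ it is the Gaussian density with its value at $0$ replaced by zero.

**Lemma 3.** *Let $u\ne0$ and $0<\kappa<1$.*

*(a) If $0\le v-u\le\kappa|u|$, then $p_u\le(1+\kappa)p_v$ pointwise.*

*(b) For every $v$, we have $\mathrm{TV}(p_u,p_v)\le|u-v|/|u|$.*

*Proof.* Part (b) is trivial if $|u-v|\ge|u|$. In all remaining cases $u$ and $v$ have the same sign. If both are negative, then $p_u=p_v$. For $0<u\le v$, the Gaussian formula gives $p_u\le\sqrt{v/u}\,p_v\le(v/u)p_v$. This proves (a). It also gives $\mathrm{TV}(p_u,p_v)\le|u-v|/\max(u,v)$ for all positive $u,v$. ∎

### 3.2 Resonant Biases

**Definition 4.** A number $c$ is *resonant* if there are a channel $i$, a bias $b$ with $b_i=c$, and a $P_b$-invariant probability $\pi$ such that $\pi\{h_i+c=0\}>0$.

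**Lemma 5.** *The set $\mathcal E_0$ of resonant numbers has Hausdorff dimension zero.*

At a resonant bias, $N$ consecutive innovations reveal order $N$ digits of $b_i$ with positive probability. We show that a stationary process cannot afford this on all time scales at once.

*Proof.* Fix $i$, $R$ and $q>0$. Let $\mathcal K$ be the set of pairs $(b,\pi)$ with

$$
|b|_\infty\le R,\qquad \pi P_b=\pi,\qquad \pi\{h_i+b_i=0\}\ge q.
$$

It is compact by Lemma 2(a,c) and the portmanteau theorem, applied to $\delta_b\otimes\pi$ and the closed set $\{(b,x):h_i(x)+b_i=0\}$. Let $A$ be its image under $(b,\pi)\mapsto b_i$. Since $\mathcal E_0$ is a countable union of such sets, it suffices to prove $\dim_HA=0$.

Suppose that $\dim_HA>\alpha>0$. By (B1) and (B2), there is a random element $(b,\pi)$ of $\mathcal K$ such that

$$
\mathbb P(b_i\in I)\le C|I|^\alpha\qquad\text{for every interval }I. \tag{4}
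$$

Given $(b,\pi)$, draw $x_0$ from $\pi$ and run (1). The process $(b,x_t,\eta_{t+1})_{t\ge0}$ is stationary. All probabilities and entropies in this proof refer to this single mixture.

For a large integer $D$, put $\delta=e^{-D}$. Let $Y_t\in\mathbb Z^m$ be $\eta_t/\delta$ rounded to the nearest integer vector, and set

$$
\bar H_N=\frac1N H(Y_1,\dots,Y_N).
$$

These entropies are finite by (B3). We derive incompatible bounds on their total decrease.

**Step 1: the total decrease is $o(\log D)$.** Let $\sigma_j=\sqrt{(h_j(x_0)+b_j)_+}$, and put

$$
Z_j=\lceil\log\sigma_j\rceil\in\mathbb Z\cup\{-\infty\},\qquad k_j=\max(0,D+Z_j).
$$

Given $\sigma_j$, each value of $Y_{1,j}$ has probability at most $\min(1,\delta/\sigma_j)$. Hence $H(Y_{1,j}\mid\sigma_j)\ge\mathbb Ek_j-1$. Given the current standard deviations, the next innovations are independent of each other and of the past. The chain rule and stationarity therefore give

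$$
\bar H_N\ge\sum_j(\mathbb Ek_j-1).
$$

In the other direction, $\mathbb E[\,|Y_{1,j}|\mid k_j]\le e^{k_j}+1/2$. By (B3), $H(Y_{1,j})\le H(k_j)+\mathbb Ek_j+4$. Thus

$$
\bar H_1-\bar H_N\le5m+\sum_jH(k_j).
$$

Fix an integer $T\ge1$ and let $D\ge T$. The variable $k_j-D=\max(Z_j,-D)$ is determined by three data: $\max(Z_j,-T)$, the indicator of $Z_j=-\infty$, and, when $-\infty<Z_j\le-T$, one of at most $D$ values. Hence

$$
H(k_j)\le H\big(\max(Z_j,-T)\big)+\log2+\mathbb P(-\infty<Z_j\le-T)\log D.
$$

The first term is finite by (B3) and does not depend on $D$. Dividing by $\log D$ and letting first $D\to\infty$ and then $T\to\infty$, we obtain

$$
\sup_N\,(\bar H_1-\bar H_N)=o(\log D). \tag{5}
$$

**Step 2: each time scale costs a fixed amount.** Suppose that $\delta\le\lambda^N$. Define

$$
W=\lambda^N\lfloor b_i/\lambda^N\rfloor,\qquad \hat x_0=0,\qquad \hat x_t=f(\hat x_{t-1})+\delta BY_t.
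$$

Then $H(W)\le C_0N$, and contraction gives $\|x_N-\hat x_N\|\le\lambda^N\|x_0\|+C\delta$.

Choose $M$ with $\mathbb P(\|x_0\|>M)\le q/2$. With probability at least $q/2$, both $\|x_0\|\le M$ and $h_i(x_N)+b_i=0$ hold. In that case

$$
|h_i(\hat x_N)+W|\le C_2\lambda^N .
$$

This last event depends only on $W$ and $Y_1,\dots,Y_N$. If $W$ were independent of $Y_1,\dots,Y_N$, its probability would be at most $C\lambda^{\alpha N}$, by (4). Put $\theta=q\alpha\log(1/\lambda)/8$. By (B4), there is $N_0$, independent of $D$, such that

$$
I(W;Y_1,\dots,Y_N)\ge2\theta N\qquad\text{if }N\ge N_0.
$$

Fix an integer $K\ge\max(2,C_0/\theta)$ and split $KN$ steps into $K$ blocks. Stationarity gives

$$
KN\bar H_{KN}\le H(W)+K\,H(Y_1,\dots,Y_N\mid W)\le C_0N+KN(\bar H_N-2\theta).
$$

Therefore $\bar H_{KN}\le\bar H_N-\theta$ whenever $N_0\le N\le D/\log(1/\lambda)$.

Apply this to $N=N_0,KN_0,K^2N_0,\dots$, and use $\bar H_{N_0}\le\bar H_1$. The total decrease is at least $\theta\log D/\log K-O(1)$, which contradicts (5). ∎

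### 3.3 Margins of Generic Trajectories

Away from resonance, small margins occur at a small fraction of times, uniformly over nearby biases.

**Lemma 6.** *Let $b^0\in(\mathbb R\setminus\mathcal E_0)^m$ and $\varepsilon>0$. There are $r\in(0,1]$ and $C,a>0$ such that, whenever $|b-b^0|_\infty\le r$,*

$$
\mathbb P^b_0\big(\#\{s<t:d_b(x_s)\le r\}>\varepsilon t\big)\le Ce^{-at}.
$$

*Proof.* Use Lemma 2 with $R=|b^0|_\infty+1$. Put $\varepsilon'=\varepsilon/4$ and $M=C_1/\varepsilon'$. We claim that for some $N$, with $r=1/N$,

$$
\frac1N\sum_{s<N}\mathbb P^b_x\big(d_b(x_s)\le r\big)\le\varepsilon'
\qquad\text{whenever }\|x\|\le M,\ |b-b^0|_\infty\le r. \tag{6}
$$

Otherwise, choose a violating pair $(x^N,b^N)$ for each $N$. The measures $\pi_N=N^{-1}\sum_{s<N}P^s_{b^N}(x^N,\cdot)$ are tight and satisfy $\pi_N\{d_{b^0}\le2/N\}>\varepsilon'$. By Lemma 2(c), a subsequential limit $\pi$ is $P_{b^0}$-invariant. The portmanteau theorem gives $\pi\{d_{b^0}\le r'\}\ge\varepsilon'$ for every $r'>0$. Hence $\pi\{d_{b^0}=0\}>0$, so a coordinate of $b^0$ is resonant. This contradiction proves (6).

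Let $D_s\in[0,1]$ be the fraction of the times $s,\dots,s+N-1$ at which the margin is at most $r$. Write $\mathcal F_s=\sigma(\xi_1,\dots,\xi_s)$. By (6),

$$
\mathbb E[D_s\mid\mathcal F_s]\le\varepsilon'+\|x_s\|/M.
$$

By Lemma 2(b), the sum of these conditional expectations over $s<t$ is at most $2\varepsilon't$, except with probability $e^{-t}$.

In each residue class modulo $N$, the variables $D_s-\mathbb E[D_s\mid\mathcal F_s]$ are martingale differences bounded by one. By (B5), their total over $s<t$ is at most $\varepsilon't$, except with probability $Ne^{-\varepsilon'^2t/(2N^2)}$. Outside these two events,

$$
\#\{s<t:d_b(x_s)\le r\}\le N+\sum_{s<t}D_s\le N+3\varepsilon't.
$$

This is at most $\varepsilon t$ for large $t$. ∎

We next exclude exponentially small margins altogether. One cannot simply integrate over $b$, because the law of the trajectory depends on $b$. In fact, each step reveals on which side of $-h_i(x_t)$ the bias $b_i$ lies, so the trajectory could in principle locate $b_i$ by bisection. Lemma 6 shows that informative steps are too rare for this.

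**Lemma 7.** *There is a set $\mathcal E\subset\mathbb R$ of Hausdorff dimension zero such that every $b\in(\mathbb R\setminus\mathcal E)^m$ satisfies, for some $C,a>0$ and all $t$,*

$$
\mathbb P^b_0\Big(\min_{s\le t}d_b(x_s)\le\lambda^{t/2}\Big)\le Ce^{-at}. \tag{7}
$$

*Proof.* Fix $\kappa\in(0,1)$ and $b^0\in(\mathbb R\setminus\mathcal E_0)^m$. Choose an integer $J\geq1$ with $(1+\kappa)^{-J}\le\lambda^{1/2}$. Writing $\beta$ for the binary entropy function, choose $\varepsilon\in(0,1/2)$ such that

$$
m\big((1+J)\beta(\varepsilon)+\varepsilon\log2\big)\le\kappa.
$$

Take $r$ from Lemma 6, and set

$$
U=\{b:|b-b^0|_\infty<\kappa r/2\},\qquad r_k=r(1+\kappa)^{-k},\qquad \delta_t=\lambda^{t/2}.
$$

**Step 1: a small family of reference laws.** Fix $t\ge1$. A *script* lists, separately for each channel, some times $0\le s_1<\dots<s_l<t$, depths $1\le k_1<\dots<k_l\le Jt$, and $l$ signs, where $0\le l\le\varepsilon t$. By (B5) and the choice of $\varepsilon$, there are at most $e^{\kappa t}$ scripts.

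A script $\omega$ defines an adapted bias $\hat b$ as follows. Initially $\hat b_i=b_i^0+\kappa r/2$. At a listed time $s_j$ of channel $i$, before the next innovation is drawn, reset

$$
\hat b_i=\begin{cases}r_{k_j-1}-h_i(x_{s_j})&\text{if the sign is }+,\\[2pt]-r_{k_j}-h_i(x_{s_j})&\text{if the sign is }-.\end{cases}
$$

Between resets, $\hat b_i$ is constant. Let $Q_\omega$ be the law of $(\eta_1,\dots,\eta_t)$ when (1) is run from $0$ with these biases. It does not depend on $b$. Under all these laws, and under $\mathbb P_0^b$, the state $x_s$ is the same function of $\eta_1,\dots,\eta_s$.

**Step 2: domination.** Let $b\in U$ and $s\le t$. Let $\Gamma_s$ be the event that $d_b(x_{s'})>\delta_t$ for all $s'<s$, and that $d_b(x_{s'})\le r$ for at most $\varepsilon t$ of these times. We claim that every event $A$ determined by $\eta_1,\dots,\eta_s$ satisfies

$$
\mathbb P^b_0(\Gamma_s\cap A)\le e^{m\kappa t}\sum_\omega Q_\omega(A). \tag{8}
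$$

Define the depth of $u\ne0$ as $\min\{k\ge0:|u|>r_k\}$. Take a path in $\Gamma_s$ and write $u_{s',i}=h_i(x_{s'})+b_i$. For each channel, list the times $s'<s$ at which the depth of $u_{s',i}$ is positive and exceeds all its earlier depths. Record these depths and the signs of $u_{s',i}$. This is a script, since positive depth means $|u_{s',i}|\le r$, and $r_{Jt}\le\delta_t$.

Run this script along the given path. Initially, $0\le\hat b_i-b_i\le\kappa r_0$. After a reset of depth $k$,

$$
0\le\hat b_i-b_i\le r_{k-1}-r_k=\kappa r_k.
$$

As long as the largest depth so far is $k$, we have $|u_{s',i}|>r_k$. Thus $0\le\hat b_i-b_i\le\kappa|u_{s',i}|$ at every time $s'<s$.

The density of the path under $\mathbb P^b_0$ is $\prod_{s'<s}\prod_i p_{u_{s',i}}(\eta_{s'+1,i})$. By Lemma 3(a), it is at most $(1+\kappa)^{ms}$ times its density under $Q_\omega$. Summing over scripts and integrating proves (8).

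**Step 3: covering the bad biases.** Define a measure on $\mathbb R$, independent of $b\in U$, by

$$
\nu_t(I)=e^{m\kappa t}\sum_\omega\sum_{s\le t}\sum_iQ_\omega\big(-h_i(x_s)\in I\big).
$$

Its mass is at most $m(t+1)e^{(m+1)\kappa t}$. Decompose the event in (7) according to the first time that the margin is at most $\delta_t$. Lemma 6 and (8) give

$$
\mathbb P^b_0\Big(\min_{s\le t}d_b(x_s)\le\delta_t\Big)\le Ce^{-at}+\sum_i\nu_t\big([b_i-\delta_t,b_i+\delta_t]\big). \tag{9}
$$

Let $S_t=\{c:\nu_t([c-\delta_t,c+\delta_t])>e^{-\kappa t}\}$. A subset of $S_t$ with pairwise distances greater than $2\delta_t$ has at most $m(t+1)e^{(m+2)\kappa t}$ elements. Taking a maximal one, we cover $S_t$ by that many intervals of length $4\delta_t$. By (B1), the set $\mathcal E_U=\limsup_tS_t$ satisfies

$$
\dim_H\mathcal E_U\le\frac{2(m+2)\kappa}{\log(1/\lambda)}. \tag{10}
$$

By (9), every $b\in U$ with no coordinate in $\mathcal E_U$ satisfies (7).

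For $\kappa=1/k$ with $k\ge2$, cover $(\mathbb R\setminus\mathcal E_0)^m$ by countably many of the open boxes $U$. Let $\mathcal E^{(k)}$ be the union of their sets $\mathcal E_U$. It also satisfies (10), so

$$
\mathcal E=\mathcal E_0\cup\limsup_k\mathcal E^{(k)}
$$

has dimension zero. If no coordinate of $b$ lies in $\mathcal E$, then for some $k$ none lies in $\mathcal E_0\cup\mathcal E^{(k)}$. Hence (7) holds. ∎

### 3.4 Stability of Deep Markov Models

We can now prove the main result.

**Theorem 8.** *Let $f$ and $h$ satisfy (2), and let $B$ be any matrix. There is a set $\mathcal E\subset\mathbb R$ of Hausdorff dimension zero such that the deep Markov model (1) is exponentially stable for every $b\in(\mathbb R\setminus\mathcal E)^m$.*

*Proof.* By Lemma 7, it suffices to deduce exponential stability from (7). We couple two copies $x_t,x'_t$ of the chain by alternating waiting phases and coupling attempts. At each step, each copy has the correct conditional law given the joint past. Thus Lemma 2(a) applies to both. Put $S_t=\|x_t\|+\|x'_t\|$.

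**Coupling attempts.** An attempt begins when $S_t\le\varepsilon$, where $\varepsilon\in(0,1]$ is chosen below. Reset the clock and start an auxiliary copy $z_t$ at $0$.

At each step, couple the three innovation laws $\mu,\mu',\mu''$ through the minimum of their densities. The innovations then fail to agree with probability at most $\mathrm{TV}(\mu,\mu'')+\mathrm{TV}(\mu',\mu'')$, where $\mu''$ belongs to $z$. Let $\zeta$ be the first time of disagreement, which ends the attempt. Afterwards let $z$ continue on its own, so that it has law $\mathbb P^b_0$.

On $\{\zeta>t\}$, both $x_t$ and $x'_t$ lie within $\varepsilon\lambda^t$ of $z_t$. Lemma 3(b) and (7) give

$$
\mathbb P(\zeta=t+1)\le\mathbb E\min\Big\{1,\frac{2mL\varepsilon\lambda^t}{d_b(z_t)}\Big\}\le Ce^{-at}+2mL\lambda^{t/2}. \tag{11}
$$

Condition (7) also implies that $d_b(z_t)>0$ almost surely for each $t$. So the middle term of (11) tends to zero with $\varepsilon$. By dominated convergence, we can fix $\varepsilon$ such that $\mathbb P(\zeta<\infty)\le1/4$ for all admissible starting pairs.

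**Waiting phases.** Outside attempts, drive both copies by the same $\xi_t$. Let $\tau$ be the time needed to reach $S_t\le\varepsilon$. We use a weighted Lyapunov function as in Hairer and Mattingly (2011).

By (3), $\mathbb ES_N\le\rho S_0+C_3$ for all $N\ge1$. Put $\rho'=(1+\rho)/2$, and choose $M>0$ with $\rho S+C_3\le\rho'S$ for $S\ge M$. Again by (3), a long run of small $|\xi_t|$ brings $S_t$ from $[0,M]$ into $[0,\varepsilon]$. Hence there are $N$ and $q_0>0$ such that $\mathbb P(S_N\le\varepsilon)\ge q_0$ whenever $S_0\le M$.

With $\gamma=q_0/(2C_3)$ and $V(S)=1+\gamma S$, we obtain

$$
\mathbb E[V(S_N);\,S_N>\varepsilon]\le
\begin{cases}1-q_0/2+\gamma\rho S_0,&S_0\le M,\\1+\gamma\rho'S_0,&S_0>M.\end{cases}
$$

Both bounds are at most $\rho''V(S_0)$ for a fixed $\rho''<1$. Iterating gives $\mathbb P(\tau>kN)\le(\rho'')^kV(S_0)$. Thus, for small $a$,

$$
\mathbb Ee^{a\tau}\le C(1+S_0). \tag{12}
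$$

**Repetition.** Let $\tau'$ be the waiting time after a failed attempt. By (11), (12), Lemma 2(a) and the Cauchy–Schwarz inequality, for small $a$,

$$
\mathbb E[e^{a(\zeta+\tau')};\,\zeta<\infty]\le C\sum_te^{at}\,\mathbb P(\zeta=t)^{1/2}\big(\mathbb E(1+S_t)^2\big)^{1/2}\le C.
$$

This bound is uniform over the starting pairs of an attempt. Since $\mathbb P(\zeta<\infty)\le1/4$, Hölder's inequality makes the left side at most $1/2$ after a further decrease of $a$.

Return to the original clock, and let $T$ be the starting time of the first attempt that never fails. It is almost surely finite. Summing over the number of failed attempts gives

$$
\mathbb Ee^{aT}\le C(1+S_0)\sum_{k\ge0}2^{-k}.
$$

On $\{T\le t/2\}$ we have $\|x_t-x'_t\|\le\lambda^{t/2}S_{\lfloor t/2\rfloor}$. On the complement we use $\|x_t-x'_t\|\le S_t$ and the Cauchy–Schwarz inequality. Therefore

$$
\mathbb E\|x_t-x'_t\|^p\le C_p(1+S_0)^p\big(\lambda^{pt/2}+\mathbb P(T>t/2)^{1/2}\big)\le C(1+S_0)^{2p}e^{-at}.
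$$

Integrate $x'_0$ against any invariant probability $\pi$. Such a measure exists and has all moments by Lemma 2. This gives the bound in Definition 1. Since $P_b^t(x,\cdot)$ has only one limit, $\pi$ is unique. ∎

**Remark 9.** Theorem 8 also holds when the ReLU output is the standard deviation, so that $\eta_{t+1,i}=(h_i(x_t)+b_i)_+\,\xi_{t+1,i}$, provided each $h_i$ is bounded above. Inequality (3) is then immediate, and the bound $p_u\le(v/u)p_v$ used in Lemma 3 remains valid. With $\sigma_j$ redefined accordingly, the other arguments are unchanged.

### 3.5 Design of Stable Deep Markov Models

Theorem 8 allows the variance network to be trained without constraints.

**Corollary 10.** *Assume (2) and fix any $b$. The model with bias $b+s(1,\dots,1)$ is exponentially stable for all $s$ outside a set of Hausdorff dimension zero. If the bias is drawn once from a law whose one-dimensional marginals have densities, the resulting model is exponentially stable almost surely.*

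*Proof.* The exceptional values of $s$ lie in $\bigcup_i(\mathcal E-b_i)$. The second claim holds because $\mathcal E$ is Lebesgue null. ∎

**Contractive mean.** Only the weights of $f$ need norm constraints, for example bounds on their singular values.

**Randomized bias.** After training, one may add a single number drawn uniformly from $[-\varepsilon,0]$ to all output biases. No variance increases, and every variance that was zero at a given state stays zero. A variance floor, in contrast, adds noise to every channel at every state.

## 4 Analytical Case Studies

In this section we show that exceptional biases exist and that Theorem 8 describes their size optimally.

### 4.1 Instability of Bias-Free Contractive Models

**Proposition 11.** *For $\gamma>0$, take $n=m=2$, $f=0$, $B=I$, $b=0$ and $h(x)=\gamma(|x^{(2)}|,|x^{(1)}|)$. This model is not mean-square stable.*

*Proof.* Start at $(1,0)$. The state lies on the first axis at even times and on the second at odd times. Its length satisfies $R_{t+1}=\sqrt{\gamma R_t}\,|\xi|$, with a fresh standard Gaussian $\xi$. Hence

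$$
\mathbb E\log R_{t+1}=\tfrac12\mathbb E\log R_t+\tfrac12\log\gamma+\mathbb E\log|\xi|,
$$

and $\mathbb E\log R_t$ has a finite limit. By Jensen's inequality, $\inf_t\mathbb ER_t^2>0$. So $\mathbb E(x_t^{(1)})^2$ vanishes at odd times and is bounded away from zero at even times. ∎

Since $|s|=s_++(-s)_+$, the covariance is a bias-free ReLU network whose two weight matrices are $\sqrt\gamma$ times fixed matrices. For small $\gamma$, the model satisfies the hypotheses of both Theorem 3 and Corollary 5 of Drgoňa et al. (2021). Those statements therefore need an additional hypothesis.

### 4.2 Design of the Test Models

The next two results use a model that remembers the parity of time. Its state is $(z,v^+,v^-,y,w,w')\in\mathbb R^6$, with the maximum norm. Three noise channels act on the first three coordinates. For a $3/4$-Lipschitz function $F$, set

$$
\begin{aligned}
f&=\Big(0,\;0,\;0,\;F(y,z),\;\tfrac12\max\{w',\min(|v^+|,|v^-|,1)\},\;\tfrac12w\Big),\\
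h&=(0,\;w+y,\;w-y),\qquad b=(b_1,-c,c),\quad b_1>0.
\end{aligned}\tag{13}
$$

Condition (2) holds. Start with $w_0=1$ and all other coordinates zero. The $z_t$ for $t\ge1$ are independent $\mathcal N(0,b_1)$ variables. We have $w_1=0$ and

$$
w_{t+2}=\max\Big\{\tfrac14w_t,\;\tfrac12\min(|v^+_{t+1}|,|v^-_{t+1}|,1)\Big\}.
$$

The conditional variances of $v^\pm_{t+1}$ are $(w_t\pm(y_t-c))_+$. If $w_t=0$, one of them vanishes. Hence

$$
w_t=0\qquad\text{for all odd }t. \tag{14}
$$

For even $t$, put $\ell_t=-\log_2w_t\ge0$. Then $\ell_0=0$ and $\ell_{t+2}\le\ell_t+2$. Let $G_t=\{|\xi_{t,2}|\ge\sqrt2,\ |\xi_{t,3}|\ge\sqrt2\}$. If $|y_t-c|\le w_t/2$, both variances are at least $w_t/2$. Therefore

$$
|y_t-c|\le2^{-\ell_t-1}\ \text{ and }\ G_{t+1}\quad\Longrightarrow\quad\ell_{t+2}\le\ell_t/2+1. \tag{15}
$$

Thus the memory fades geometrically, but it is refreshed when $y_t$ comes close to $c$.

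### 4.3 Effect of Exceptional Biases on Exponential Stability

**Theorem 12.** *For every set $A\subset\mathbb R$ of Hausdorff dimension zero, there is $F$ such that (13) is not exponentially stable for any $b_1>0$ and any $c\in A$.*

*Proof.* For each $j\ge1$, cover $A$ by countably many nondegenerate intervals $I$ with $\sum|I|^{1/j}\le2^{-j}$. Put mass $|I|^{1/j}$ at the midpoint of each. Let $\nu$ be the sum of all these masses, so that $\nu(\mathbb R)\le1$. Define

$$
\psi(s)=\inf\{y:y+\nu((-\infty,y])\ge s\},\qquad F(y,z)=\psi(z/2).
$$

The function $\psi$ is 1-Lipschitz, satisfies $|\psi(s)-s|\le1$, and pushes Lebesgue measure forward to $\mathrm{Leb}+\nu$. The $y_t$ for $t\ge2$ are independent, identically distributed, and independent of all the events $G_s$.

Fix $b_1>0$ and $c\in A$. For integers $k\ge0$, put

$$
\varphi(k)=-\log\mathbb P(|y_2-c|\le2^{-k}).
$$

On $[c-1,c+1]$, the law of $y_2$ dominates a positive multiple of $\mathrm{Leb}+\nu$. The Lebesgue part gives $\varphi(k)\le k+C$. If $c$ lies in an interval $I$ of the $j$-th cover and $2^{-k-1}<|I|\le2^{-k}$, the atomic part gives $\varphi(k)\le C+(k+1)/j$. Hence $\liminf_k\varphi(k)/k=0$. As $\varphi$ is nondecreasing, there is a sequence of integers $J\to\infty$ along which

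$$
\varepsilon_J=2^{-J}\varphi(2^J+3)\to0.
$$

Take $t=2^J$, so that $\ell_t\le2^J$. Suppose that for each $j=0,\dots,J-1$ the event $G_{t+2j+1}$ occurs and

$$
|y_{t+2j}-c|\le2^{-(2^{J-j}+3)}.
$$

Induction with (15) gives $\ell_{t+2j}\le2^{J-j}+2$ for $j\le J$. In particular, $w_{t+2J}\ge1/8$. By independence,

$$
\mathbb Ew_{t+2J}\ge\tfrac18\,\mathbb P(G_1)^J\exp\Big(-\sum_{j=1}^J\varphi(2^j+3)\Big).
$$

The sum is at most $2^J\sum_{l\ge0}\min(\varepsilon_J,C2^{-l})=o(2^J)$. Thus $\mathbb Ew_s\ge e^{-o(s)}$ along a sequence of times $s$. Exponential stability and (14) would instead force $\mathbb Ew_s$ to tend to zero exponentially. ∎

For this model, any set $\mathcal E$ as in Theorem 8 must satisfy $A\subset\mathcal E\cup(-\mathcal E)$. We may take $A$ to be the Liouville numbers, which form a residual set of Hausdorff dimension zero. So in general $\mathcal E$ cannot be chosen meagre, nor of packing dimension below one.

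### 4.4 Effect of Exceptional Biases on Mean-Square Stability

The previous construction uses a general Lipschitz function. We now show that finite ReLU networks can lose even mean-square stability on an uncountable set.

**Theorem 13.** *There are a function $F$ and an uncountable set $A\subset\mathbb R$ such that the maps $f$ and $h$ in (13) are finite ReLU networks, and $\mathbb Ew_t$ does not converge for any $b_1>0$ and any $c\in A$.*

*Proof.* Let $n_1=2$ and $n_{k+1}=2^{n_k^2}$. Put

$$
\chi=\sum_{j\ge1}2^{-n_j},\qquad e_k=2^{-n_k}\Big(\chi-\sum_{j\le k}2^{-n_j}\Big),\qquad A=\Big\{\sum_k\omega_ke_k:\omega_k\in\{0,1\}\Big\}.
$$

We have $2^{-n_k-n_{k+1}}<e_k\le2^{-n_{k+1}-1}$, and hence $\sum_{j>k}e_j\le2^{-n_{k+2}}<e_k$. Distinct sequences $\omega$ therefore give distinct points, so $A$ is uncountable.

For $c\in A$, the partial sum $c_k=\sum_{j\le k}\omega_je_j$ satisfies

$$
|c-c_k|\le2^{-n_{k+2}},\qquad c_k=\sum_{l=0}^{2n_k+1}a_l2^{-l}\quad\text{with }a_l\in\{0,-1,\chi\}. \tag{16}
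$$

Indeed, $e_j$ uses the digit $\chi$ at position $n_j$ and the digit $-1$ at positions $n_j+n_i$ for $i\le j$. The ranges $[n_j,2n_j]$ are disjoint.

Choose $1/4$-Lipschitz piecewise linear functions $u$ and $r\ge0$ with finitely many pieces. We require that $(u,r)$ takes the values $(0,0)$, $(0,2)$, $(-1,2)$ and $(\chi,2)$ on four nondegenerate intervals. Set

$$
F(y,z)=\max\big\{-r(z),\ \min\{r(z),\ y/2+u(z)\}\big\}.
$$

This is a $3/4$-Lipschitz ReLU network. When $z$ lies in the first interval, it resets $y$ to $0$. On the other three it maps $y\in[-2,2]$ to $y/2+a\in[-2,2]$, with $a=0,-1,\chi$ respectively.

Fix $b_1>0$ and $c\in A$. Let $p>0$ be the minimum of $\mathbb P(G_1)$ and the probabilities that $z_1$ lies in each of the four intervals. Put $N_k=2n_k+4$. Consider the event that

- $z_{t+1}$ selects a reset;
- the next $2n_k+2$ values of $z$ select the digits in (16) in reverse order;
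- $G_{t+N_k+1}$ occurs.

This event is independent of $\mathcal F_t$ and has probability at least $p^{N_k}$. It implies $y_{t+N_k}=c_k$.

Suppose that $t$ is even and

$$
\sqrt{n_{k+1}}\le\ell_t<\sqrt{n_{k+2}}. \tag{17}
$$

For large $k$, we have $\ell_{t+N_k}\le\ell_t+N_k\le n_{k+2}-1$. On the event above, (15) and (16) then give $\ell_{t+N_k+2}\le\ell_t/2+N_k+2$. In every case, $\ell_{t+N_k+2}\le\ell_t+N_k+2$. Consequently there is $k_0$ such that, for $k\ge k_0$,

$$
\mathbb E[\ell_{t+N_k+2}-\ell_t\mid\mathcal F_t]\le N_k+2-\tfrac12p^{N_k}2^{n_k^2/2}\le-(N_k+2).
$$

Let $\Lambda=\sqrt{n_{k_0+1}}$, and define stopping times starting from $t_0=0$. If $\ell_{t_j}<\Lambda$, put $t_{j+1}=t_j+2$. Otherwise put $t_{j+1}=t_j+N_k+2$, with $k$ determined by (17) at time $t_j$. The variables $Z_j=\ell_{t_j}+t_j$ satisfy $Z_0=0$ and

$$
\mathbb E[Z_{j+1}-Z_j\mid\mathcal F_{t_j}]\le4\cdot\mathbf 1\{\ell_{t_j}<\Lambda\}.
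$$

Sum over the indices with $t_j<T$. There are at most $T$ of them, and the increments are bounded for fixed $T$ because $\ell_t\le t$. The final value of $Z_j$ is at least $T$. Hence

$$
T\le4\sum_{t<T}\mathbb P(w_t>2^{-\Lambda}).
$$

It follows that $\limsup_t\mathbb Ew_t\ge2^{-\Lambda}/4$. By (14), $\mathbb Ew_t=0$ at odd times, so $\mathbb Ew_t$ does not converge. ∎

In particular, no countable set $\mathcal E$ suffices in Theorem 8, even for ReLU networks and even if only mean-square stability is required.

## 5 Conclusion

In this paper, we studied whether the noise of a contractive deep Markov model can act as a permanent memory. It can, with arbitrarily small weights, so operator norm conditions alone do not certify mean-square stability. However, the memory requires some output bias to lie in a set of Hausdorff dimension zero. For all other biases, contraction of the mean gives a unique stationary law and exponential convergence of all moments. The case studies show that the bound on the exceptional set is optimal. Natural next questions concern state-dependent noise directions and quantitative bounds on the convergence rate under a random bias.

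## 6 Limitations and Broader Impact

The proof is not effective. It gives no test for whether a particular bias is exceptional, and no numerical values for the constants in Definition 1. The statements concern real-valued parameters, and a prescribed floating-point bias may be exceptional, as zero is in Proposition 11. The matrix $B$ must not depend on the state. The example in Theorem 13 uses a Liouville parameter, and we do not know whether rational parameters suffice.

This work is theoretical. Its main practical consequence is that a stability certificate for a safety-critical model should account for variances that can vanish.

## A Supplementary Material

### A.1 Background

We use the following standard facts. Logarithms are natural unless a base is shown. See Mattila (1995) for (B1), and Cover and Thomas (2006) for the entropy inequalities.

**(B1) Hausdorff dimension.** The dimension of a countable union is the supremum of the dimensions. If $S_t$ is covered by $N_t$ intervals of length $\delta_t\to0$ and $\sum_tN_t\delta_t^\alpha<\infty$, then $\dim_H\limsup_tS_t\le\alpha$. By Frostman's lemma, a compact set $A\subset\mathbb R$ with $\dim_HA>\alpha>0$ carries a probability $\nu$ with $\nu(I)\le C|I|^\alpha$ for all intervals $I$.

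**(B2) Lifting of measures.** Under a continuous surjection between compact metric spaces, every probability on the target is the image of a probability on the source. To see this, lift finitely supported approximations and take a weak limit.

**(B3) Entropy of an integer variable.** If $Y$ is integer-valued, then

$$
-\log\max_y\mathbb P(Y=y)\le H(Y)\le\log(1+\mathbb E|Y|)+3.
$$

The upper bound is Gibbs' inequality for the law proportional to $e^{-|y|/(1+\mathbb E|Y|)}$.

**(B4) Mutual information.** Suppose an event has probability $P$ under the joint law of $(W,Y)$ and probability $Q$ under the product of the marginals. Then $I(W;Y)\ge P\log(1/Q)-\log2$, by the data processing inequality.

**(B5) Concentration and counting.** A sum of at most $t$ martingale differences bounded by one exceeds $s>0$ with probability at most $e^{-s^2/(2t)}$ (Azuma's inequality). For $\varepsilon\le1/2$, a set of size $N$ has at most $e^{N\beta(\varepsilon)}$ subsets of size at most $\varepsilon N$, where $\beta(\varepsilon)=-\varepsilon\log\varepsilon-(1-\varepsilon)\log(1-\varepsilon)$.
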